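\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\Loss}{\mathcal{L}}
\renewcommand{\paragraph}[1]{\medskip\noindent\emph{\textbf{#1}}}

\begin{document}

\title{Strategic Noise in Linear Regression:\\ A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the game in which data sources submit bounded, possibly false responses to an $\ell_p$ regression algorithm ($p>1$) with a differentiable convex regularizer. Hossain and Shah proved that this game has a pure Nash equilibrium, that all such equilibria give the same hyperplane, and that a strategyproof algorithm returns this hyperplane. We give a short elementary proof of their theorem. An equilibrium is found by maximizing the training loss minus the total size of the lies, so no fixed point theorem is needed. Uniqueness and strategyproofness both follow from one comparison of two equilibria at a single agent. The same argument yields group strategyproofness and an explicit convex program for the equilibrium hyperplane.
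\end{abstract}

\section{Introduction}

A regression algorithm sees only the data that it is given. When each response comes from an agent who cares about the prediction at her own point, errors in the data may be deliberate. Such errors are called \emph{strategic noise}. One remedy is to use a strategyproof algorithm, under which lying never helps. Another approach is to keep a standard algorithm, such as least squares or ridge regression, and ask where the manipulation leads.

Hossain and Shah~\cite{HS} took the second approach for regularized $\ell_p$ regression. Their main result, restated as Theorem~\ref{thm:main} below, is that a pure Nash equilibrium exists, that its hyperplane is unique, and that this hyperplane is a strategyproof function of the true data. They prove each claim by a different method. For existence, they use a theorem from variational analysis to show that the optimum is continuous, prove that best responses are unique and continuous, and apply Brouwer's theorem. For uniqueness, they partition the agents and sum instances of Karamata's inequality. For strategyproofness, they study a family of auxiliary games in which one agent's report is frozen.

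We replace these arguments with three observations.
\begin{itemize}
\item Whenever the hyperplane moves, some agent's outcome moves in the same direction as her report, and by no more. This comes from subtracting two first-order conditions.
\item A small profitable deviation increases the training loss minus the total size of the lies. A maximizer of this quantity is therefore an equilibrium.
\item Take equilibria for two sets of true data. If their hyperplanes differ, then the two outcomes of the agent from the first observation lie, in order, between her two true responses. This gives uniqueness and strategyproofness at once.
\end{itemize}

The complete proof runs from Lemma~\ref{lem:move} to Theorem~\ref{thm:sp}. Beyond one-variable calculus, it uses only that a gradient vanishes at a minimum, that the gradient of a convex function is monotone, and that an upper semicontinuous function attains its maximum on a compact set. Hossain and Shah also prove a strategyproofness theorem for abstract outcome functions. We do not need it, but we reprove it in a few lines under a weaker hypothesis (Theorem~\ref{thm:general}).

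\subsection{Related Work}

The closest work is that of Hossain and Shah~\cite{HS}, whose proof is the only earlier one we know in this generality. We keep their description of equilibria (their Lemma~5, our Lemma~\ref{lem:pne}) and their gradient argument that a unilateral change must move the hyperplane (their Lemma~1), and we include proofs of both. Their uniqueness proof also notes that reports and outcomes move in opposite directions between two equilibria of the same game. Theorem~\ref{thm:compare} carries this idea over to equilibria of two different games.

In one dimension, Renault and Trannoy~\cite{RT} and Yamamura and Kawasaki~\cite{YK} identified the equilibrium outcomes of averaging and of more general rules with the generalized medians of Moulin~\cite{Moulin}. For regression, Dekel et al.~\cite{DFP} proved that $\ell_1$ regression is group strategyproof by finding a liar who is hurt, which is also the form our conclusion takes. Chen et al.~\cite{CPPS} added weights and convex regularizers, and Huang et al.~\cite{Huang} recently found weights with the optimal worst-case squared error.

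Our techniques have precedents as well. Finding equilibria by maximizing a potential is classical~\cite{MS,Voorneveld}. Bramoull\'e et al.~\cite{BKD} use a quadratic potential for games with linear best responses, and Wu et al.~\cite{Wu} and Li et al.~\cite{Li} use one for affine aggregation rules. Our potential is a quadratic of this kind for ordinary least squares, and for the average rule it is that of~\cite{Li} up to an affine transformation. Writing it in terms of the training loss is what lets it cover every $p$ and $R$, where outcomes are nonlinear in the reports. Lemma~\ref{lem:move} is a variant of the $P$-function property of Mor\'e and Rheinboldt~\cite{MR}, and comparing two solutions at one coordinate is the standard use of that property in complementarity theory~\cite{FP}. Finally, the proof of Theorem~\ref{thm:general} adapts the monotonicity argument of implementation theory~\cite{DHM}.

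\section{Model}\label{sec:model}

We work in the model of~\cite{HS}. Each agent $i\in N=\{1,\dots,n\}$ has a public vector $x_i\in\R^d$ and a private response $y_i\in[0,1]$. The last coordinate of $x_i$ is $1$; we use only that $x_i\ne0$.

\paragraph{Algorithms:} Fix $p>1$ and a convex differentiable function $R:\R^d\to\R$. Given reports $z\in[0,1]^n$, the \emph{$(p,R)$-regression algorithm} returns the hyperplane $\beta(z)$ that minimizes
\[
\Loss(z,\beta)=\sum_{i\in N}|z_i-x_i^T\beta|^p+R(\beta).
\]
As in~\cite{HS}, it is part of the model that there is exactly one minimizer.\footnote{This is automatic when the $x_i$ span $\R^d$, since the loss is then strictly convex and coercive. We make no rank assumption.} The \emph{outcome} of agent $i$ is $f_i(z)=x_i^T\beta(z)$. We write $\psi$ for the derivative of $r\mapsto|r|^p$. Because $p>1$, it exists everywhere and is strictly increasing.

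\paragraph{Strategic model:} The agents in an arbitrary set $M\subseteq N$ are strategic. Those in $H=N\setminus M$ report honestly, and their responses $y_H$ are fixed throughout. Thus vectors of reports and vectors of true responses both range over the box
\[
Z=\{z\in[0,1]^n : z_H=y_H\}.
\]
Agent $i\in M$ has a \emph{single-peaked} preference $\succeq_i$ over her outcome, with peak $y_i$. This means that $b\succ_i a$ whenever $a<b\le y_i$ or $a>b\ge y_i$.

\paragraph{Nash equilibria:} A profile $z\in Z$ is a \emph{pure Nash equilibrium} (PNE) if $f_i(z)\succeq_i f_i(w,z_{-i})$ for all $i\in M$ and $w\in[0,1]$. Lemma~\ref{lem:pne} will show that the set of PNE depends only on the peaks, so we denote it by $\NE(y)$.

\paragraph{Strategyproofness:} An algorithm $h:Z\to\R^d$ is \emph{strategyproof} if, whatever the others report, each $i\in M$ weakly prefers the outcome of reporting her peak to the outcome of any other report. It is \emph{group strategyproof} if, whatever the others report, no coalition in $M$ has a joint misreport that helps one of its members and hurts none.

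\section{Warm-Up: The Average Rule}

This section is only motivation. Suppose that all agents are strategic and that each receives the average report $\bar z$. An agent wants to raise her report when $\bar z<y_i$ and to lower it when $\bar z>y_i$. The function
\[
V(z)=\sum_i (z_i-\bar z)^2-\sum_i(z_i-y_i)^2
\]
has $\partial V/\partial z_i=2(y_i-\bar z)$. Hence every agent pushes $V$ upward, and a maximizer of $V$ is a PNE.

Next, let $z\in\NE(y)$ and $z'\in\NE(y')$, and suppose that $\bar z<\bar z'$. Some agent has $z_i<z_i'$. She declines to raise her report at $z$ and declines to lower it at $z'$, so $y_i\le\bar z<\bar z'\le y_i'$. This is impossible if $y=y'$. If $y\ne y'$, it shows that pretending to have peak $y_i'$ moves the outcome away from $y_i$.

For general regression, we will replace the first sum in $V$ by the training loss, and Lemma~\ref{lem:move} will supply the agent $i$.

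\section{Linear Regression}

Our goal is the following result, which combines Theorems~3 and~4 and Corollary~1 of~\cite{HS}.

\begin{theorem}[Hossain and Shah]\label{thm:main}
For every $(p,R)$-regression algorithm and every set $M$ of strategic agents, the following hold.
\begin{enumerate}
\item For every $y\in Z$, the set $\NE(y)$ is nonempty.
\item For every $y\in Z$, all $z\in\NE(y)$ give the same hyperplane $\beta(z)$.
\item The algorithm $h$ that maps $y$ to this hyperplane is strategyproof.
\end{enumerate}
\end{theorem}

\subsection{Properties of the Algorithm and Its Equilibria}

We start with the way outcomes respond to reports.

\begin{lemma}\label{lem:move}
Let $z,z'\in Z$.
\begin{enumerate}
\item If $\beta(z)\ne\beta(z')$, then some agent $i$ has $z_i\ne z_i'$ and
\begin{equation}\label{eq:slope}
0<\frac{f_i(z')-f_i(z)}{z_i'-z_i}\le1.
\end{equation}
\item If $z$ and $z'$ differ exactly in coordinate $i$, then \eqref{eq:slope} holds for this $i$. In particular, $f_i$ is continuous and strictly increasing in $z_i$.
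\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta,\beta'$ for the two hyperplanes, and let $t=f(z)$ and $t'=f(z')$ be the outcomes of all $n$ agents. The first-order condition at $\beta$ is $\nabla R(\beta)=\sum_i\psi(z_i-t_i)x_i$. Subtracting it from the condition at $\beta'$ gives
\begin{equation}\label{eq:foc}
\nabla R(\beta')-\nabla R(\beta)=\sum_{i\in N}c_ix_i,
\qquad\text{where } c_i=\psi(z_i'-t_i')-\psi(z_i-t_i).
\end{equation}

For the first part, note that $t\ne t'$. Otherwise, whichever of $\beta,\beta'$ has the weakly smaller value of $R$ would minimize both losses, contrary to uniqueness of the minimizers. Now take the inner product of \eqref{eq:foc} with $\beta'-\beta$. Since $R$ is convex, we get $\sum_i c_i(t_i'-t_i)\ge0$. So some $i$ with $t_i'\ne t_i$ has $c_i(t_i'-t_i)\ge0$. After swapping $z$ and $z'$ if necessary, $t_i'>t_i$ and $c_i\ge0$. As $\psi$ is strictly increasing, this says that $z_i'-z_i\ge t_i'-t_i>0$.

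For the second part, if $\beta=\beta'$, then \eqref{eq:foc} reads $0=c_ix_i$ with $c_i\ne0$, which is false. So the first part applies, and $i$ is the only agent whose report changed.
\end{proof}

It follows that, in equilibrium, an agent who has room to move her report in some direction does not want her outcome to move that way.

\begin{lemma}\label{lem:pne}
A profile $z\in Z$ is a PNE if and only if every $i\in M$ satisfies
\begin{equation}\label{eq:pne}
z_i<1\ \Rightarrow\ f_i(z)\ge y_i
\qquad\text{and}\qquad
z_i>0\ \Rightarrow\ f_i(z)\le y_i.
\end{equation}
\end{lemma}

\begin{proof}
We use only that $f_i$ is continuous and strictly increasing in $z_i$. Suppose that \eqref{eq:pne} holds. If $f_i(z)<y_i$, then $z_i=1$, so any deviation lowers the outcome of agent $i$ further. The case $f_i(z)>y_i$ is symmetric, and an agent at her peak cannot gain.

Suppose instead that \eqref{eq:pne} fails, say with $z_i<1$ and $f_i(z)<y_i$; the other case is symmetric. Raising $z_i$ slightly gives a profile $z'\in Z$ with
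\begin{equation}\label{eq:step}
f_i(z)<f_i(z')<y_i,
\end{equation}
so agent $i$ gains.
\end{proof}

\subsection{Existence and Uniqueness of the Equilibrium Outcome}

Given the peaks $y$, subtract the total size of the lies from the loss, and define
\[
G(z,\beta)=\Loss(z,\beta)-\sum_{i\in M}|z_i-y_i|^p,
\qquad
V(z)=\min_\beta G(z,\beta)=G(z,\beta(z)).
\]
Since $\psi$ is strictly increasing, for every $i\in M$, every $z$ and every fixed $\beta$,
\begin{equation}\label{eq:sign}
\frac{\partial G}{\partial z_i}(z,\beta)=\psi(z_i-x_i^T\beta)-\psi(z_i-y_i)
\quad\text{has the sign of}\quad y_i-x_i^T\beta.
\end{equation}
This gives the first part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:exist}
The function $V$ has a maximizer on $Z$, and every maximizer is a PNE.
\end{theorem}

\begin{proof}
As a pointwise minimum of continuous functions, $V$ is upper semicontinuous, so it has a maximizer on the compact set $Z$. Suppose that a maximizer $z$ violates \eqref{eq:pne}, say with $z_i<1$ and $f_i(z)<y_i$; the other case is symmetric. Raise $z_i$ to obtain $z'$ as in \eqref{eq:step}. Then $x_i^T\beta(z')<y_i$, so \eqref{eq:sign} gives
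\[
V(z)\le G(z,\beta(z'))<G(z',\beta(z'))=V(z'),
\]
a contradiction.
\end{proof}

For the second part, we compare two equilibria. Allowing their peaks to differ costs nothing and will give the third part too.

\begin{theorem}\label{thm:compare}
Let $y,y'\in Z$, $z\in\NE(y)$ and $z'\in\NE(y')$. If $\beta(z)\ne\beta(z')$, then some $i\in M$ satisfies
\begin{equation}\label{eq:between}
y_i\le f_i(z)<f_i(z')\le y_i'
\qquad\text{or}\qquad
y_i\ge f_i(z)>f_i(z')\ge y_i'.
\end{equation}
In particular, all profiles in $\NE(y)$ give the same hyperplane.
\end{theorem}

\begin{proof}
Take the agent $i$ from the first part of Lemma~\ref{lem:move}. She is strategic, since $z_i\ne z_i'$. By symmetry, assume that $z_i<z_i'$, and hence $f_i(z)<f_i(z')$. Then $z_i<1$ and $z_i'>0$, so Lemma~\ref{lem:pne} gives $y_i\le f_i(z)$ and $f_i(z')\le y_i'$. The last claim follows because \eqref{eq:between} is impossible when $y=y'$.
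\end{proof}

\subsection{From Equilibria to Strategyproofness}

By Theorems~\ref{thm:exist} and~\ref{thm:compare}, we may define $h(y)=\beta(z)$ for any $z\in\NE(y)$.

\begin{theorem}\label{thm:sp}
Any joint misreport that changes the output of $h$ strictly hurts one of the misreporting agents. Hence $h$ is strategyproof, and even group strategyproof.
\end{theorem}

\begin{proof}
Let $y$ be the input to $h$ when a coalition reports its true peaks, the other reports being arbitrary. Let $y'$ be the input after the coalition deviates. If $h(y)\ne h(y')$, take the agent $i$ in \eqref{eq:between}. Since $y_i\ne y_i'$, she is a misreporting member of the coalition, and her true peak is $y_i$. By \eqref{eq:between} and single-peakedness, she strictly prefers her outcome under $h(y)$ to her outcome under $h(y')$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\medskip
Hossain and Shah obtain strategyproofness from a statement about abstract outcome functions (their Theorem~5). That statement also has a short proof. They assume a unique equilibrium outcome for every choice of the set of honest agents, whereas we need this only when nobody is honest.

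\begin{theorem}\label{thm:general}
Let $f:[0,1]^m\to\R^m$ be any function such that each $f_i$ is continuous and strictly increasing in $z_i$. Suppose that, for all peaks $y\in[0,1]^m$, the game in which all $m$ agents are strategic has exactly one PNE outcome $g(y)\in\R^m$. Then $g$ is strategyproof.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:pne} applies to $f$. Let $z\in\NE(y)$ and $z'\in\NE(y_i',y_{-i})$, and put $a=f_i(z)$ and $b=f_i(z')$. We must show that $a\succeq_i b$ when agent $i$ has peak $y_i$. This is clear if $a=y_i$, so by symmetry let $a<y_i$. Then $z_i=1$, and it suffices to rule out $b>a$.

Suppose that $b>a$, and let $c$ be the point of $[0,1]$ nearest to $b$. Since $z_i=1$ and $c\ge\min\{b,1\}>a$, the profile $z$ still satisfies \eqref{eq:pne} when the peak of agent $i$ is moved to $c$. So does $z'$, because $c$ lies weakly between $y_i'$ and $b$. Thus $z$ and $z'$ both belong to $\NE(c,y_{-i})$ and have different outcomes, a contradiction.
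\end{proof}

\section{Computing the Equilibrium Hyperplane}

In~\cite{HS}, the algorithm $h$ for general regression is defined only through the game. The function $G$ gives it an explicit form.

\begin{proposition}\label{prop:formula}
The hyperplane $h(y)$ is the unique minimizer of the convex function
\[
\Phi(\beta)=\sum_{i\in M}\max_{w\in\{0,1\}}\Big(|w-x_i^T\beta|^p-|w-y_i|^p\Big)
+\sum_{i\in H}|y_i-x_i^T\beta|^p+R(\beta).
\]
\end{proposition}

\begin{proof}
For fixed $\beta$, the function $G$ is a sum of terms that each involve at most one report, and by \eqref{eq:sign} it is monotone in each strategic report. Hence $\Phi(\beta)=\max_{z\in Z}G(z,\beta)$, a maximum of convex functions of $\beta$. Let $z\in\NE(y)$. By \eqref{eq:pne} and \eqref{eq:sign}, $z$ maximizes $G(\cdot,h(y))$ over $Z$. So every $\beta\ne h(y)$ satisfies
\[
\Phi(\beta)\ge G(z,\beta)>G(z,h(y))=\Phi(h(y)).\qedhere
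\]
\end{proof}

For $p=2$, the term of a strategic agent equals $|y_i-x_i^T\beta|+(x_i^T\beta-\tfrac12)^2-(y_i-\tfrac12)^2$. When all agents are strategic, the equilibrium hyperplane therefore minimizes
\[
\sum_{i\in N}|y_i-x_i^T\beta|+\sum_{i\in N}\big(x_i^T\beta-\tfrac12\big)^2+R(\beta).
\]
In other words, manipulation turns least squares into a regularized $\ell_1$ regression, which belongs to the strategyproof family of Chen et al.~\cite{CPPS}.

\section{Discussion and Future Work}

The differentiability of $R$ is a standing assumption in the model of~\cite{HS}, although the introduction of that paper lists the lasso among its examples. The assumption cannot be dropped from Theorem~\ref{thm:main}. Take two strategic agents with $d=1$, $x_1=x_2=1$ and $y_1=y_2=1$, and let $p=2$ and $R(\beta)=3|\beta|$. Then $\beta(z)=\max\{0,(2z_1+2z_2-3)/4\}$. The profile $(0,0)$ is a PNE with outcome $0$, because neither agent can move the outcome alone. The profile $(1,1)$ is a PNE with outcome $1/4$, the largest possible.

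We have not revisited the price of anarchy bounds of~\cite{HS}, which are separate from the equilibrium theorem. Proposition~\ref{prop:formula} may help with the average-case analysis proposed there, since it turns a question about equilibria into one about an ordinary convex estimator. It would also be interesting to know whether the potential $V$ gives convergence rates for best-response dynamics.

\end{document}
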